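# Non-Backtracking Path Counts Are Asymptotically Sufficient for Learning Compatibilities from Sparse Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Propagating labels through a graph that mixes homophily and heterophily requires a *compatibility matrix*. Kumar, Langton and Gatterbauer estimate this matrix from counts of non-backtracking paths between labeled nodes, and they show that these statistics are consistent when a fixed fraction of the nodes is labeled. How few labels are enough, and how much is lost by reducing the graph to these counts?

We answer both questions for sparse degree-corrected block models with any number of classes, at every degree below the detection threshold. We prove that the Fisher information of the *entire* graph, with $n$ nodes and $s=o(n)$ labels, is $(s^2/n)(\mathcal I+o(1))+O(1)$. Here $\mathcal I$ is an explicit series with one term per path length. Consistent estimation is therefore possible if and only if $s/\sqrt n\to\infty$. For $\sqrt n\ll s\ll n$, the path counts are asymptotically sufficient, and a single scoring step on them attains the local minimax risk with the exact constant. Above the threshold, the formula for the information fails.

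## 1 Introduction

In node classification, we see a graph and the classes of a few *seed* nodes, and we want the remaining classes. When linked nodes need not be alike, the inference depends on a matrix $H$ whose row $a$ is the class distribution among the neighbors of a node of class $a$. This matrix must usually be learned from the same few seeds.

Kumar, Langton and Gatterbauer [14] compress the graph into one $k\times k$ table per path length $\ell$. The table counts non-backtracking paths between seeds by the classes of their ends. Their main theorem [14, Theorem 4.1] says that the normalized table converges to $H^\ell$, for balanced classes and a fixed labeled fraction. It gives neither a rate nor a comparison with methods that use the whole graph.

**Example 1.1 (Weak heterophily).** Take two equally large classes and average degree 20, with 60% of the edges running between the classes. Without seeds, this percentage cannot be estimated consistently [19]. With $s$ seeds, we can read it off the roughly $10s^2/n$ edges that join two seeds. For $\sqrt n\ll s\ll n$, the optimal asymptotic variance is more than 200 times smaller than that of this estimate, and path counts attain it (Example 4.7).

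**Our contribution.** We study the following problem.

**Problem 1.2 (Optimal compatibility estimation).** Given a sparse graph with $n$ nodes and $s\ll n$ seeds, find the smallest error with which any method can estimate $H$, and find a fast method that attains it.

We solve it below the detection threshold $d_*$, which is the regime in which labels are indispensable. Our main result (Theorem 4.4) is that the Fisher information of all the data is

$$
\frac{s^2}{n}\Big(\frac d2\sum_{\ell\ge1}\beta^{\ell-1}I_\ell+o(1)\Big)+O(1).
$$

Here $d$ is the average degree, $\beta$ is the branching factor, and $I_\ell$ is the information in the two end classes of one path of length $\ell$. This leads to three improvements of the consistency theorem of [14]:

1. *Fewest labels.* The path statistics have error $O_P(\sqrt n/s)$ at every degree, also for unbalanced classes. Below $d_*$, no method is consistent with $O(\sqrt n)$ seeds.
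2. *Sufficiency.* Below $d_*$ and for $\sqrt n\ll s\ll n$, the path counts determine the local log-likelihood ratios of the whole labeled graph up to $o_P(1)$.
3. *Exact optimality.* In the same range, an explicit function of the counts is locally asymptotically minimax among all estimators, whatever their running time.

**Summary of approach.** The difficulty is to rule out information that the paths miss. We add nodes and seeds one at a time, and we track each node's posterior together with its derivative in the parameter. These pairs follow a linear recursion, up to terms that involve several neighbors at once. The key step bounds those terms by the information in a few *additional* seeds: $rq$ new seeds contain $q^r$ tuples of size $r$, so for $r\ge2$ a typical tuple carries only a small share. The errors can then be absorbed into the recursion.

**Outline.** Section 2 gives the model and related work. Section 3 states the properties of the posterior that we need, and Section 4 gives the results on estimation. All proofs are in the appendix.

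## 2 Formal setup and related work

### 2.1 Partially labeled block models

We use the degree-corrected block model [13]. Fix $k\ge2$, known positive class proportions $\pi$, and $d>0$. Fix also a weight distribution with mean 1 and compact support in $(0,\infty)$, and put $\beta=d\,\mathbb Ew^2$.

Let $K$ be a symmetric $k\times k$ matrix with positive entries and $K\pi=\mathbf 1$. The compatibility matrix is $H=K\operatorname{diag}(\pi)$. For uniform $\pi$ it is symmetric and doubly stochastic, as in [14]. The free parameters $\theta=(K_{ab})_{a<b}$ range over a bounded open convex set $\Theta$. Let $\lambda(\theta)$ be the operator norm of $H$ on the mean-zero subspace of $L^2(\pi)$.

Each node $u\in[n]$ receives a class $x_u\sim\pi$ and a weight $w_u$, all independently. Given these, the pairs $e=\{u,v\}$ carry independent numbers of edges

$$
A_e\sim\operatorname{Poisson}(\omega_eK_e),\qquad \omega_e=dw_uw_v/n,\qquad K_e=K_{x_ux_v}.
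$$

The data are $(w,A,x_1,\dots,x_s)$. We write $J_{n,s}(\theta)$ for their Fisher information matrix, and we put $\tau=s^2/n$. Our lower bounds let the estimator know $d$ and the weights. Our own estimator uses neither.

### 2.2 Non-backtracking paths

Merge parallel edges. Let $M^{(\ell)}_{ab}$ count the walks of length $\ell$ from a seed of class $a$ to a seed of class $b$ that never immediately reverse a step. The statistic $\hat P^{(\ell)}_{\rm NB}$ of [14] is $M^{(\ell)}$ with its rows normalized.

The end classes of a path of length $\ell$ have law $p_\ell(a,b)=\pi_a(H^\ell)_{ab}$. Define

$$
I_\ell=\sum_{a,b}\frac{\nabla p_\ell(a,b)\,\nabla p_\ell(a,b)^{\mathsf T}}{p_\ell(a,b)},\qquad
\kappa_\ell=\frac{d\beta^{\ell-1}}2,\qquad
\mathcal I_L=\sum_{\ell=1}^L\kappa_\ell I_\ell,\qquad \mathcal I=\mathcal I_\infty .
$$

The matrix $I_1$ is positive definite, and the series converges when $\beta\lambda^2<1$.

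**Contrast to our work.** The argument in [14] treats graphs with prescribed edge counts between classes, under unspecified assumptions on the degrees. We fix an explicit model, let the labeled fraction vanish, and compare the path counts with all other statistics.

### 2.3 The detection threshold

Define

$$
\gamma_n(d)=\mathbb E\big(\mathbb E[K_{x_1x_2}\mid w,A]-1\big)^2,\qquad d_*(\theta)=\sup\{d:\gamma_n(d)\to0\}.
$$

By edge thinning and Jensen's inequality, $\gamma_n$ is nondecreasing in $d$. Equation (A.1) shows that $d_*$ is the degree at which the relative entropy from the graph without class structure stops being $o(n)$.

If weak recovery is impossible, in the sense that the posterior of $(x_1,x_2)$ tends to $\pi\otimes\pi$, then $\gamma_n\to0$. Our results thus cover all degrees below the weak recovery threshold.

For two balanced classes, the threshold is the Kesten–Stigum point $\beta\lambda^2=1$ (see [19] and Example 4.7). With more classes it can be lower [2, 3]. Below the weak recovery threshold, Mossel, Sly and Sohn [20] prove contiguity to the Erdős–Rényi graph and deduce that the parameters of the symmetric model cannot be estimated. Ghandali [10] studies the Fisher information of the limiting cycle counts. The preprint [16] bounds the information in one network, uniformly in $n$, below the recovery boundary of its model.

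**Contrast to our work.** Those results describe how little the graph itself reveals. We determine how the information grows with the number of seeds, including its leading constant.

### 2.4 Parameter estimation and partial labels

Efficient likelihood estimation is available when the degrees grow with $n$ [4]. At bounded degree, non-backtracking spectra recover the part of the model that lies above the Kesten–Stigum point [1, 5]. The effect of seeds on *classification* is studied in [6, 12, 23].

**Contrast to our work.** In our regime the degrees are bounded, and almost no node can be classified better than by guessing. The optimal error is of order $\sqrt n/s$, which is much larger than $n^{-1/2}$.

### 2.5 Techniques

We use the cavity method [7, 8], the Poisson chaos expansion [15], and pinning [7, 18, 21]. Turning an estimate of the classes into a test on held-out data is a known device; see [9]. Identities like (A.1) are used in [20]. The path counts are handled by the method of cumulants [11]. Our estimator is Le Cam's one-step construction applied to a composite likelihood [17].

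**Contrast to our work.** The usual pinning lemma controls correlations. We also need to control their derivatives in the parameter, with an error that is small relative to $s/n$.

## 3 Properties of Posterior Beliefs

Fix $\theta_0\in\Theta$, and let $\theta$ range over a small closed ball around it. Positive constants $c,C$ depend only on the model and this ball, unless a subscript shows otherwise. A dot denotes the derivative in $\theta$ along a unit vector $z$, with the data held fixed. Vectors indexed by classes carry the inner product of $L^2(\pi)$, and tensors carry the induced one. The symbol $\operatorname{avg}$ is the uniform average over $[n]$ or $[n]^r$.

### 3.1 Beliefs are nearly uninformative

For $V,B\subseteq[n]$, the *system* $(V,B)$ observes $Y=(w,A|_V,x_B)$, where $A|_V$ is the graph induced on $V$. Let $\mu$ be the posterior of $x\in[k]^n$, and let $\langle\cdot\rangle$ denote its expectation. Write $\dot\mu(F)=\sum_x\dot\mu(x)F(x)$.

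For a class $b$, define the mean-zero vectors

$$
\zeta(b)=\mathbf 1_b/\pi_b-\mathbf 1,\qquad \xi(b)=H\zeta(b)=K_{\cdot b}-\mathbf 1 .
$$

Put $\zeta_u=\zeta(x_u)$ and $\xi_u=\xi(x_u)$. For $\mathbf u\in[n]^r$, put $\xi_{\mathbf u}=\xi_{u_1}\otimes\dots\otimes\xi_{u_r}$. We measure correlations by

$$
\alpha=\operatorname{avg}_{u,v}|\langle\xi_u\otimes\xi_v\rangle|^2,\qquad
\alpha'=\operatorname{avg}_{u,v}|\langle\zeta_u\otimes\xi_v\rangle|^2,\qquad
\Gamma_r=\operatorname{avg}_{\mathbf u\in[n]^r}|\dot\mu(\xi_{\mathbf u})|^2 .
$$

Since $H$ is a contraction, $\alpha\le\alpha'\le C$.

**Lemma 3.1 (Few seeds create little correlation).** *Let $d<d_*(\theta_0)$. For each $\varepsilon\in(0,1)$ there is $\delta_\varepsilon>0$ such that*

$$
\mathbb P_\theta(\alpha>\varepsilon^4)\le C_\varepsilon e^{-c_\varepsilon n}
$$

*for $|\theta-\theta_0|\le\delta_\varepsilon$ and every system with $|B|\le3\delta_\varepsilon n$.*

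### 3.2 Beliefs propagate linearly

The centered belief of node $u$ is $h_u=\langle\zeta_u\rangle$, so that $\mu(x_u=a)=\pi_a(1+h_u(a))$. Let $y_u=(h_u,\dot h_u)$, and define

$$
T(h,g)=(Hh,\;Hg+\dot Hh),\qquad \mathcal F(h,g)=\sum_a\frac{\pi_a\,g(a)^2}{1+h(a)} .
$$

Then $\mathcal F(y_u)$ is the conditional Fisher information of $x_u$ given $Y$, along $z$. It is zero for a seed, with the convention $0/0=0$.

A *test function* has the form $\Psi(y)=y^{\mathsf T}G(h)y$ for $y=(h,g)$, where $G$ is a smooth symmetric matrix function with

$$
|G(h)|+|\nabla G(h)|\le C_\Psi\big(\min_a(1+h(a))\big)^{-2}.
$$

Both $|y|^2$ and $\mathcal F$ are test functions. For any test function $\Psi$, the composition $\Psi\circ T$ is a test function with bounded $G$, because $1+Hh\ge\min_{a,b}K_{ab}$. Finally, put

$$
\mathsf S=\operatorname{avg}_u|y_u|^2,\qquad \mathsf R=\alpha'+\sum_{r\ge2}\frac{C_0^r}{r!}\Gamma_r ,
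$$

where $C_0$ is a constant fixed in the proof of the next lemma.

**Lemma 3.2 (Adding a node).** *Let $v\notin V\cup B$, and let $y_v^+$ be computed in the system $(V\cup\{v\},B)$. Compute all other quantities in $(V,B)$. For every test function $\Psi$,*

$$
\Big|\mathbb E[\Psi(y_v^+)\mid Y]-\frac{dw_v}n\sum_{u\in V}w_u\Psi(Ty_u)\Big|
\le C_\Psi\big(\alpha^{1/4}\mathsf S+\sqrt{\mathsf S\mathsf R}+\mathsf R\big).
$$

*Moreover, the edges between $v$ and $V$ have conditional Fisher information at most $C\mathsf R$ given $Y$.*

### 3.3 The nonlinear terms are small

Let $q=\lceil1/\varepsilon\rceil$. For integers $t\ge0$, define

$$
m(t)=\max_{V,\;|B|\le t}\mathbb E\operatorname{avg}_u\big[|y_u|^2+\mathcal F(y_u)\big],\qquad
\bar m(t)=\sup_{i\ge0}e^{-i/q}\,m(t+i).
$$

**Lemma 3.3 (Pinning for derivatives).** *Let $d<d_*(\theta_0)$, $|\theta-\theta_0|\le\delta_\varepsilon$ and $|B|\le t\le2\delta_\varepsilon n$. Then*

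$$
\mathbb E\,\mathsf R\le C\varepsilon\,\bar m(t)+C_\varepsilon/n ,
$$

*where $C$ does not depend on $\varepsilon$.*

The recursion contracts because of the Kesten–Stigum bound. This bound is known for constant weights [2, 5], and we include a short proof for our model.

**Proposition 3.4 (Contraction).** *If $d<d_*(\theta_0)$, then $\beta\lambda(\theta_0)^2<1$.*

## 4 Compatibility Estimation

We first find what the path counts achieve, and then show that the full data do no better.

### 4.1 Fluctuations of the path counts

For symmetric matrices $\phi_1,\dots,\phi_L$, put

$$
S(\phi)=\frac12\sum_{\ell\le L}\sum_{a,b}M^{(\ell)}_{ab}\phi_\ell(a,b).
$$

Write $p_\ell[\phi_\ell]$ for the mean of $\phi_\ell$ under $p_\ell$.

**Proposition 4.1 (Path counts).** *Fix $L$ and any $d>0$. Let $\theta_n\to\theta_0$ and $\tau\to\infty$. Under $\theta_n$, and with $p_\ell$ evaluated at $\theta_n$,*

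$$
\tau^{-1/2}\Big(S(\phi)-\tau\sum_{\ell\le L}\kappa_\ell\,p_\ell[\phi_\ell]\Big)
$$

*has bounded moments of every order. If also $s=o(n)$, it converges in law to a centered normal variable with variance $\sum_\ell\kappa_\ell\sum_{a,b}p_\ell(a,b)\phi_\ell(a,b)^2$, evaluated at $\theta_0$.*

In particular, $\hat P_{\rm NB}^{(\ell)}=H^\ell+O_P(\sqrt n/s)$ whenever $\sqrt n\ll s\le n$.

### 4.2 One-step compatibility estimation

Treating the paths as independent observations gives the score and information

$$
U_L(\theta)=\frac12\sum_{\ell\le L}\sum_{a,b}M^{(\ell)}_{ab}\,\nabla\log p_\ell(a,b),\qquad
\hat J_L(\theta)=\frac12\sum_{\ell\le L}\big(\mathbf 1^{\mathsf T}M^{(\ell)}\mathbf 1\big)I_\ell(\theta).
$$

**Algorithm 4.2 (One-step estimation).**

1. Compute $M^{(1)},\dots,M^{(L)}$.
2. Set $\tilde\theta_{ab}=M^{(1)}_{ab}/(\pi_a\pi_b\,\mathbf 1^{\mathsf T}M^{(1)}\mathbf 1)$ for $a<b$. If $\tilde\theta$ is undefined or lies outside $\Theta$, return $K\equiv1$.
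3. Return the projection $\hat\theta_L$ of $\tilde\theta+\hat J_L(\tilde\theta)^{-1}U_L(\tilde\theta)$ onto the closure of $\Theta$.

Each length is weighted by its number of observed paths. This replaces the tuned geometric weights of [14], and no restarts are needed.

**Proposition 4.3 (Error of the estimator).** *Fix $L$ and any $d>0$, and let $\theta_n\to\theta_0$. If $\tau\to\infty$, then $\sqrt\tau(\hat\theta_L-\theta_n)$ has bounded moments under $\theta_n$. If also $s=o(n)$, it converges in law and in all moments to $N(0,\mathcal I_L(\theta_0)^{-1})$.*

### 4.3 The information in the whole graph

**Theorem 4.4 (Fisher information).** *Let $d<d_*(\theta_0)$. For every $\eta>0$ there are $\delta>0$ and $C_\eta$ such that*

$$
\Big\|J_{n,s}(\theta)-\frac{s^2}{n}\,\mathcal I(\theta)\Big\|\le\eta\,\frac{s^2}n+C_\eta
$$

*for all $n$, all $0\le s\le\delta n$, and all $|\theta-\theta_0|\le\delta$.*

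**Theorem 4.5 (Sufficiency and optimality of the path counts).** *Let $d<d_*(\theta_0)$, and write $\mathcal I=\mathcal I(\theta_0)$.*

*(i) If $\liminf s/\sqrt n<\infty$, no estimator is consistent at every point of a neighborhood of $\theta_0$.*

*Now let $\sqrt n\ll s\ll n$, and let $L_n\to\infty$ sufficiently slowly.*

*(ii) Under $\theta_0$, the statistic $\Delta_n=\tau^{-1/2}U_{L_n}(\theta_0)$ converges in law to $N(0,\mathcal I)$. For every vector $z$, the likelihood of the full data satisfies*

$$
\log\frac{d\mathbb P_{\theta_0+z/\sqrt\tau}}{d\mathbb P_{\theta_0}}=z^{\mathsf T}\Delta_n-\frac12z^{\mathsf T}\mathcal Iz+o_P(1).
$$

*(iii) For every positive semidefinite matrix $Q$ and every estimator $\check\theta$ based on the full data,*

$$
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le R/\sqrt\tau}\frac{s^2}n\,\mathbb E_\theta\big[(\check\theta-\theta)^{\mathsf T}Q(\check\theta-\theta)\big]\ge\operatorname{tr}(Q\mathcal I^{-1}).
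$$

*Equality holds for $\check\theta=\hat\theta_{L_n}$.*

The sequence $L_n$ can be chosen independently of $\theta_0$.

### 4.4 The role of the threshold

The range of degrees in Theorem 4.4 cannot be extended beyond $d_*$.

**Proposition 4.6 (Above the threshold).** *If $d>d_*(\theta_0)$, then $\limsup_n\|J_{n,0}(\theta_0)\|/n>0$.*

**Example 4.7 (Two balanced classes).** Let the classes be $\pm1$, with $K_{ab}=1+\rho ab$. Then $d<d_*$ holds exactly when $r=\beta\rho^2<1$ (Appendix B.6). The optimal asymptotic variance for $\rho$ is

$$
\frac{2n}{ds^2}\Bigg(\sum_{\ell\ge1}\frac{\ell^2r^{\ell-1}}{1-\rho^{2\ell}}\Bigg)^{-1}.
$$

Using edges alone keeps only the first term. This increases the variance by a factor of at least $(1-\rho^2)(1+r)/(1-r)^3$. Example 1.1 has constant weights, $\rho=-0.2$ and $r=0.8$, so the factor is at least 216.

### 4.5 Complexity analysis

Step 1 of Algorithm 4.2 takes $O((n+|E|)kL)$ arithmetic operations on a graph with edge set $E$, by the factorized path summation of [14, Proposition 4.5]. The other steps take a number of operations that is polynomial in $k$ and $L$ and independent of the graph.

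## 5 Conclusions

Below the detection threshold, a few tables of non-backtracking path counts carry asymptotically all the information that a sparsely labeled graph holds about its compatibilities. They become useful as soon as any statistic does, when $s\gg\sqrt n$, and one scoring step turns them into an optimal estimate.

The results are asymptotic, and they assume positive compatibilities, bounded weights and known class proportions. For $d\ge d_*$ the estimator keeps its limit law, but we make no claim of optimality.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n,\ s,\ \tau$ | number of nodes, number of seeds, $s^2/n$ |
| $d,\ \beta,\ d_*$ | average degree, branching factor, detection threshold |
| $H,\ \theta,\ \lambda$ | compatibility matrix, its parameters, its norm on mean-zero vectors |
| $M^{(\ell)},\ p_\ell$ | path counts, law of the end classes |
| $I_\ell,\ J_{n,s}$ | information of one path, information of all the data |
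| $h_u,\ y_u$ | centered belief, belief together with its derivative |
| $\mathsf S,\ \mathsf R$ | sizes of the linear and nonlinear terms |

## A Proofs for Section 3

We may assume that $n$ is large, since bounded $n$ is absorbed into the constants.

### A.1 Preliminaries

**The likelihood ratio.** Let $\mathbb Q$ be the law of $(w,A)$ when $K\equiv1$. Without seeds,

$$
\Lambda:=\log\frac{d\mathbb P}{d\mathbb Q}=\log\sum_x\pi^{\otimes n}(x)\prod_eK_e^{A_e}e^{-\omega_e(K_e-1)} .
$$

Adding an edge at $e$ changes $\Lambda$ by $\log\langle K_e\rangle$, which is bounded. For a Poisson variable $X$, the derivative of $\mathbb EF(X)$ in the mean is $\mathbb E[F(X+1)-F(X)]$. Hence

$$
\partial_d\,\mathbb E\Lambda=\frac1d\sum_e\mathbb E\Big[\omega_e\big(\langle K_e\rangle\log\langle K_e\rangle-\langle K_e\rangle+1\big)\Big]\asymp n\gamma_n(d).\tag{A.1}
$$

Since $\gamma_n$ is monotone, $\mathbb E\Lambda=o(n)$ uniformly over degrees up to any fixed $d'<d_*$.

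We also have

$$
\mathbb Ee^{t(\Lambda-\mathbb E\Lambda)}\le e^{Ct^2n}\qquad(|t|\le1).\tag{A.2}
$$

To see this, let $F$ be $C$-Lipschitz, and let $X,X'$ be independent Poisson variables with mean $a$. Symmetrization gives

$$
\mathbb Ee^{t(F(X)-\mathbb EF(X))}\le\mathbb E\cosh\big(Ct(X-X')\big)=e^{2a(\cosh Ct-1)} .
$$

Apply this to one $A_e$ at a time, given $(x,w)$. The means sum to $O(n)$, so this handles $\Lambda-\mathbb E[\Lambda\mid x,w]$.

Changing one pair $(x_u,w_u)$ changes the Poisson means by $O(1)$ in total, and it changes $\Lambda$ at fixed $A$ by $O(1)$. So $\mathbb E[\Lambda\mid x,w]$ has bounded differences, and Hoeffding's lemma completes the proof of (A.2).

**Two posterior samples.** Let $x,x'$ be independent samples from $\mu$. For vector-valued functions $f_i$ on $[k]$ and a tensor-valued function $\Xi$ on $[k]^n$, expanding the square gives

$$
\operatorname{avg}_{\mathbf u\in[n]^r}\Big|\Big\langle\Xi\otimes\bigotimes_{i=1}^rf_i(x_{u_i})\Big\rangle\Big|^2
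=\Big\langle\Xi(x)\cdot\Xi(x')\prod_{i=1}^r\operatorname{avg}_uf_i(x_u)\cdot f_i(x'_u)\Big\rangle .
$$

In particular, $\alpha=\langle(\operatorname{avg}_u\xi(x_u)\cdot\xi(x_u'))^2\rangle$. If $|\Xi|\le1$ and $|f_i|\le C$, it follows that

$$
\operatorname{avg}_{\mathbf u}\Big|\Big\langle\Xi\otimes\bigotimes_if_i(x_{u_i})\Big\rangle\Big|^2\le
\begin{cases}C^r\sqrt\alpha&\text{if some }f_i\text{ equals }\xi,\\ C^r\alpha&\text{if at least two }f_i\text{ equal }\xi.\end{cases}\tag{A.3}
$$

**Crude bounds.** The score of the complete data $(x,w,A|_V)$ is at most $C(n+\sum_eA_e)$ in absolute value, and its variance is at most $Cn$. Therefore

$$
\|\dot\mu\|_1\le C\Big(n+\sum_eA_e\Big),\qquad \mathbb E(\mathsf S+\mathsf R)^2\le Cn^4,\qquad m(t)\le Cn.\tag{A.4}
$$

By Cauchy–Schwarz, an event of probability at most $C_\varepsilon e^{-c_\varepsilon n}$ contributes at most $C_\varepsilon/n$ to $\mathbb E(\mathsf S+\mathsf R)$.

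### A.2 Proof of Lemma 3.1

For $S\subseteq[n]$, put $\Sigma(S)=n^{-1}\sum_{u\in S}w_u\xi_u$, with $\xi$ evaluated at $\theta_0$. Fix $\varepsilon_1>0$. Constants with subscript 1 may depend on $\varepsilon_1$.

**(1) No seeds.** We claim that, uniformly over randomized rules that choose $S$ from $(w,A)$,

$$
\mathbb P_{\theta_0}(|\Sigma(S)|\ge\varepsilon_1)\le C_1e^{-c_1n}.\tag{A.5}
$$

Choose $\eta>0$ with $(1+\eta)d<d_*$. Add $\lfloor\eta n\rfloor$ new nodes, keeping the edge means $dw_uw_vK_e/n$. The enlarged graph follows our model with degree at most $(1+\eta)d$. Its log-likelihood ratio $\Lambda'$ therefore has mean $o(n)$ and satisfies (A.2). The set $S$ is still chosen from the original graph.

Put $\bar w=n^{-1}\sum_{u\in S}w_u$. Condition on the original graph, its weights and classes, and $S$. The new nodes independently have no neighbor in $S$, each with probability

$$
\mathbb E_{w'}\sum_a\pi_a\exp\big(-dw'(\bar w+\Sigma(S)_a)\big)\ \ge\ P_0+c|\Sigma(S)|^2,\qquad P_0=\mathbb E_{w'}e^{-dw'\bar w}.
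$$

Here $w'$ is a fresh weight. The inequality holds because $\Sigma(S)$ is bounded and has $\pi$-mean zero. Under $\mathbb Q$, the corresponding probability is exactly $P_0$.

Let $\mathcal A$ be the event that the fraction of such new nodes exceeds $P_0+c\varepsilon_1^2/2$. Hoeffding's inequality gives, for some $b_1>0$ and large $n$,

$$
\mathbb Q(\mathcal A)\le e^{-2b_1n},\qquad \mathbb P(\mathcal A)\ge\tfrac12\mathbb P(|\Sigma(S)|\ge\varepsilon_1).
$$

On the other hand, $\mathbb P(\mathcal A)\le\mathbb P(\Lambda'>b_1n)+e^{b_1n}\mathbb Q(\mathcal A)$. This is exponentially small by (A.2), which proves (A.5).

**(2) Seeds and nearby parameters.** Suppose the rule also uses $x_B$. An independent uniform guess of $x_B$ is correct with probability $k^{-|B|}$, whatever the data. So (A.5) holds with an additional factor $k^{|B|}$.

The likelihood ratio of $(x,w,A)$ between $\theta$ and $\theta_0$ has second moment at most $e^{C|\theta-\theta_0|^2n}$. By Cauchy–Schwarz,

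$$
\mathbb P_\theta(|\Sigma(S)|\ge\varepsilon_1)\le\big(C_1k^{|B|}e^{C|\theta-\theta_0|^2n-c_1n}\big)^{1/2}.
$$

This is exponentially small for $|B|\le3\delta n$ and $|\theta-\theta_0|\le\delta$, once $\delta\le\varepsilon_1$ is small enough.

**(3) The posterior.** Draw $x'$ from $\mu$. Given $Y$, the true $x$ and $x'$ are independent posterior samples. Put

$$
R_w=\operatorname{avg}_uw_u\,\xi(x_u)\cdot\xi(x_u')=\sum_b\Sigma(\{u:x'_u=b\})\cdot\xi(b)+O(\delta).
$$

By step (2), the event $|R_w|>C\varepsilon_1$ has exponentially small probability. Since the weights are bounded below and $R_w$ is bounded,

$$
\alpha\le C\operatorname{avg}_{u,v}w_uw_v|\langle\xi_u\otimes\xi_v\rangle|^2=C\langle R_w^2\rangle\le C\varepsilon_1^2+C\,\mathbb P(|R_w|>C\varepsilon_1\mid Y).
$$

Take $\varepsilon_1$ to be a small multiple of $\varepsilon^2$, and apply Markov's inequality. ∎

### A.3 Proof of Lemma 3.2

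Condition on $Y$. Let $\mathcal N=(A_{vu})_{u\in V}$, and let $N$ be the sum of its entries. Let $\mathbb E_0$ treat $\mathcal N$ as a Poisson process with intensity $\nu_u=dw_vw_u/n$. Note that $\nu_u\le C/n$.

**(1) Poisson calculus.** Write $D_uF=F(\mathcal N+\mathbf 1_u)-F(\mathcal N)$. The chaos expansion [15, Chapters 12 and 18] says that every square-integrable $F$ has the orthogonal decomposition

$$
F=\sum_{r\ge0}\frac{\mathcal W_r(F_r)}{r!},\qquad F_r(\mathbf u)=\mathbb E_0D_{u_1}\cdots D_{u_r}F,\qquad \mathbb E_0\mathcal W_r(F_r)^2=r!\,\|F_r\|^2_{L^2(\nu^r)} .
$$

Here $\mathcal W_r$ is the $r$-fold Wiener–Itô integral, and $\mathcal W_1(g)=\sum_ug_u(\mathcal N_u-\nu_u)$. The exponential $\mathcal E^\nu(g)=e^{-\nu(g)}\prod_u(1+g_u)^{\mathcal N_u}$ has kernels $g^{\otimes r}$.

We need two consequences. First, for any constant $\chi\ge1$,

$$
\mathbb E_0[\chi^NF^2]\le\sum_{r\ge0}\frac{C_\chi^{\,r+1}}{r!}\|F_r\|^2_{L^2(\nu^r)}.\tag{A.6}
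$$

Indeed, up to a bounded factor, the weight $\chi^N$ changes the intensity to $\chi\nu$. Comparing homogeneous terms in $\mathcal E^\nu(g)=e^{(\chi-1)\nu(g)}\mathcal E^{\chi\nu}(g)$ and polarizing gives

$$
\mathcal W_r^\nu(F_r)=\sum_{j\le r}\binom rj(\chi-1)^{r-j}\,\mathcal W_j^{\chi\nu}\Big(\int F_r\,d\nu^{r-j}\Big).
$$

Under intensity $\chi\nu$, the right side has second moment at most $C_\chi^r\,r!\,\|F_r\|^2$. The triangle inequality and Cauchy–Schwarz over $r$ give (A.6).

Second, applying $\mathbb E_0[\mathcal W_1(g)F]=\sum_u\nu_ug_u\mathbb E_0D_uF$ twice gives

$$
\mathbb E_0[\mathcal W_1(g)\mathcal W_1(g')F]=\sum_u\nu_ug_ug'_u\,\mathbb E_0F(\mathcal N+\mathbf 1_u)+\sum_{u,u'}\nu_u\nu_{u'}g_ug'_{u'}F_2(u,u').\tag{A.7}
$$

The last sum is at most $\|g\|_{L^2(\nu)}\|g'\|_{L^2(\nu)}\sqrt{2\operatorname{Var}_0F}$ in absolute value.

**(2) The new belief.** Put $Z_a=\langle\mathcal E^\nu(u\mapsto\xi_u(a))\rangle$ and $Z=\sum_a\pi_aZ_a$. Given $Y$, the pair $(x_v=a,\mathcal N)$ has density $\pi_aZ_a$ relative to the Poisson law. Thus $\mathcal N$ has density $Z$, and

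$$
1+h_v^+(a)=Z_a/Z,\qquad C^{-1-N}\le Z_a\le C^{1+N}.
$$

The $r$-th kernel of $Z_a$ is $\langle\prod_i\xi_{u_i}(a)\rangle$. For $r=1$ this equals $(Hh_u)(a)$, whose $\pi$-average over $a$ is zero.

Let $\mathcal R_a$ be the part of $Z_a$ of order at least two, and put $\mathcal R=\sum_a\pi_a\mathcal R_a=Z-1$. We have $Zh_v^+(a)=Z_a-Z$ and $Z\dot h_v^+(a)=\dot Z_a-(Z_a/Z)\dot Z$. Therefore

$$
Zy_v^+=\mathcal W_1(u\mapsto Ty_u)+\mathcal R^*,\qquad
\mathcal R^*=\Big(\mathcal R_a-\mathcal R,\ \dot{\mathcal R}_a-\tfrac{Z_a}Z\dot{\mathcal R}\Big)_a .\tag{A.8}
$$

It follows that

$$
\mathbb E[\Psi(y_v^+)\mid Y]=\mathbb E_0\big[(Zy_v^+)^{\mathsf T}\,\Omega\,(Zy_v^+)\big],\qquad \Omega=G(h_v^+)/Z .
$$

Regard $\Omega$ as a function of $(Z_a)_a$ on the box $[C^{-2-N},C^{2+N}]^k$. There, $\Omega$ and its gradient are bounded by $C_\Psi\chi^N$, for a constant $\chi$ that does not depend on $\Psi$. We take $\chi$ large enough that also $1/Z\le C\chi^N$.

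**(3) The remainder.** By (A.3), the $r$-th kernel of $\mathcal R_a$ has squared norm at most $C^r\alpha$.

The $r$-th kernel of $\dot{\mathcal R}_a$ is a coordinate of $\dot\mu(\xi_{\mathbf u})$, plus $r$ terms in which one factor $\xi$ is replaced by $\dot\xi=\dot H\zeta$. For $r=2$, each of these terms has squared norm at most $C\alpha'$. For $r\ge3$, the bound is $C^r\alpha$, by (A.3).

Since $Z_a/Z\le1/\pi_a$, inequality (A.6) gives

$$
\mathbb E_0\big[\chi^N(|\mathcal R^*|^2+\dot{\mathcal R}^2)\big]\le C\mathsf R,\tag{A.9}
$$

provided that $C_0$ is large enough. This fixes $C_0$.

The conditional information of $\mathcal N$ is $\mathbb E_0[\dot{\mathcal R}^2/Z]$, so the last claim of the lemma follows. Also, (A.6) gives $\mathbb E_0[\chi^N|\mathcal W_1(Ty)|^2]\le C\mathsf S$. Dropping $\mathcal R^*$ from (A.8) therefore changes $\mathbb E[\Psi(y_v^+)\mid Y]$ by at most $C_\Psi(\sqrt{\mathsf S\mathsf R}+\mathsf R)$.

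**(4) The main term.** By (A.3) and (A.6),

$$
\mathbb E_0[\chi^{2N}(Z_a-1)^2]\le C\sqrt\alpha .\tag{A.10}
$$

Hence each entry of $\Omega$ has variance at most $C_\Psi\sqrt\alpha$.

Next fix any $u\in V$. The variable $Z_a(\mathcal N+\mathbf 1_u)$ has mean $1+(Hh_u)(a)$ and kernels $\langle K_{ax_u}\prod_i\xi_{u_i}(a)\rangle$. By (A.3), its variance is at most $C\sqrt\alpha$, uniformly in $u$. At the vector of these means we have $Z=1$ and $\Omega=G(Hh_u)$. The gradient bound and Cauchy–Schwarz now give

$$
|\mathbb E_0\Omega(\mathcal N+\mathbf 1_u)-G(Hh_u)|\le C_\Psi\alpha^{1/4}.
$$

Applying (A.7) to each entry of $\Omega$ yields

$$
\mathbb E_0\big[\mathcal W_1(Ty)^{\mathsf T}\Omega\,\mathcal W_1(Ty)\big]=\sum_{u\in V}\nu_u\Psi(Ty_u)+O_\Psi(\alpha^{1/4}\mathsf S).\qquad∎
$$

### A.4 Proof of Lemma 3.3

**(1) The terms $\Gamma_r$.** Fix $r\ge2$. Draw independent uniform nodes $U_{p,i}$ for $p\le r$ and $i\le q$. Each $\mathbf i\in[q]^r$ selects a tuple $U_{\mathbf i}=(U_{1,i_1},\dots,U_{r,i_r})$. Put $F_{\mathbf u}=\dot\mu(\xi_{\mathbf u})$, which is determined by $Y$, and define

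$$
g(x)=\sum_{\mathbf i\in[q]^r}F_{U_{\mathbf i}}\cdot\xi_{U_{\mathbf i}} .
$$

Then $\mathbb E_U\,\dot\mu(g)=q^r\Gamma_r$.

We next expand $\mathbb E_U\langle g^2\rangle$ over pairs $\mathbf i,\mathbf i'$. Each diagonal term is at most $C^r\Gamma_r$.

For an off-diagonal term, choose $p$ with $i_p\ne i'_p$. The variable $u=U_{p,i_p}$ enters only the first tuple, and $u'=U_{p,i'_p}$ enters only the second. Hold the other variables fixed. By Cauchy–Schwarz, the average of this term over $u,u'$ is at most

$$
\big(\operatorname{avg}_u|F_{U_{\mathbf i}}|^2\big)^{1/2}\big(\operatorname{avg}_{u'}|F_{U_{\mathbf i'}}|^2\big)^{1/2}\big(\operatorname{avg}_{u,u'}|\langle\Xi\otimes\xi_u\otimes\xi_{u'}\rangle|^2\big)^{1/2},
$$

where $\Xi$ collects the other $2r-2$ factors. By (A.3), the last factor is at most $C^r\sqrt\alpha$. Averaging over the remaining variables bounds the term by $C^r\sqrt\alpha\,\Gamma_r$. Thus

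$$
\mathbb E_U\langle g^2\rangle\le C^r\big(q^r+q^{2r}\sqrt\alpha\big)\Gamma_r .
$$

Let $\mathcal J_U$ be the conditional Fisher information, given $Y$, of the classes of the $rq$ drawn nodes. Since $g$ depends only on these classes, $|\dot\mu(g)|\le(\langle g^2\rangle\mathcal J_U)^{1/2}$. Averaging over $U$ and using Cauchy–Schwarz again gives

$$
\Gamma_r\le C^r\big(q^{-r}+\sqrt\alpha\big)\,\mathbb E_U\mathcal J_U .
$$

Reveal the drawn classes one at a time. The chain rule for Fisher information gives

$$
\mathbb E\mathcal J_U\le rq\,m(t+rq)\le rq\,e^r\bar m(t).
$$

Since $q^{1-r}+q\varepsilon^2\le3\varepsilon$, we obtain $\mathbb E[\Gamma_r;\,\alpha\le\varepsilon^4]\le C^r\varepsilon\,\bar m(t)$.

Summing with the weights $C_0^r/r!$ gives $C\varepsilon\bar m(t)$. The event $\alpha>\varepsilon^4$ adds at most $C_\varepsilon/n$, by Lemma 3.1 and (A.4).

**(2) The term $\alpha'$.** Here the usual pinning argument suffices. Let $Y_i$ consist of $Y$ together with $i$ independent uniform nodes and their classes. Let $a_i$ be the value of $\mathbb E\operatorname{avg}_u|h_u|^2$ under $Y_i$. Beliefs form a martingale in $i$, so Cauchy–Schwarz gives

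$$
a_{i+1}-a_i\ge c\,\mathbb E\operatorname{avg}_{u,v}|\operatorname{Cov}(\zeta_u,\xi_v\mid Y_i)|^2 .
$$

For some $i<q$, the left side is at most $m(t+q)/q$. For this $i$, Jensen's inequality gives

$$
\mathbb E\alpha'(Y)\le\mathbb E\alpha'(Y_i)\le\frac{C\,m(t+q)}q+2\,\mathbb E\big[\operatorname{avg}_u|h_u|^2\cdot\operatorname{avg}_v|\langle\xi_v\rangle|^2\big],
$$

with the last term computed under $Y_i$.

By (A.3), $\operatorname{avg}_v|\langle\xi_v\rangle|^2\le C\sqrt{\alpha(Y_i)}$. Since $t+q\le3\delta_\varepsilon n$ for large $n$, Lemma 3.1 bounds the last term by $C\varepsilon^2m(t+q)+C_\varepsilon/n$. Finally, $m(t+q)\le e\,\bar m(t)$. ∎

### A.5 Proof of Proposition 3.4

Suppose that $\beta\lambda^2\ge1$. Increasing $d$ slightly, we may assume that $\beta\lambda^2>1$ and still $d<d_*$. Let $\psi$ be a mean-zero unit eigenvector of $H$ with eigenvalue $\lambda'=\pm\lambda$. In the system $([i],\{1\})$, put

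$$
g_u=\langle\psi(x_u)\rangle,\qquad b_i=\frac1n\sum_{u\le i}\mathbb E[w_ug_u^2].
$$

The seed alone contributes $1/n$ to $b_i$, and $b_i\le C$.

Add the node $v=i+1$, and use the notation of Appendix A.3. The first kernel of $Z_a$ gives

$$
\mathbb E[\psi(x_v)\mathcal W_1(g)\mid Y]=\lambda'\nu(g^2).
$$

Since $\mathbb E_0Z(\mathcal N+\mathbf 1_u)=1$, equations (A.7) and (A.10) give

$$
\mathbb E[\mathcal W_1(g)^2\mid Y]\le(1+C\alpha^{1/4})\,\nu(g^2).
$$

The new posterior mean $g_v^+$ satisfies $(g_v^+)^2\ge2\lambda'g_v^+\mathcal W_1(g)-\lambda^2\mathcal W_1(g)^2$. Hence

$$
\mathbb E[(g_v^+)^2\mid Y]\ge\lambda^2(1-C\alpha^{1/4})\,\nu(g^2).
$$

Multiply by $w_v$ and take expectations. By Lemma 3.1 and the symmetry of the nodes $2,\dots,i+1$,

$$
b_{i+1}\ge\frac1n+\frac in\,\beta\lambda^2(1-C\varepsilon)\,b_i-C_\varepsilon e^{-c_\varepsilon n}.
$$

For small $\varepsilon$ and large $n$, this gives $b_{i+1}\ge(1+c)b_i$ whenever $(1-\varepsilon)n\le i<n$. Then $b_n$ is exponentially large, a contradiction. ∎

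## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

A non-backtracking walk that repeats a node contains a cycle. So any union of a fixed number of such walks has at least as many edges as nodes, and it has $O(1)$ expected copies. The number of these walks of length at most $L$ therefore has bounded moments. We may thus replace $S(\phi)$ by the sum $S^\circ(\phi)$ over unoriented simple paths.

There are $\binom s2(n-2)(n-3)\cdots(n-\ell)$ potential paths of length $\ell$ between seeds. An edge is present with probability $1-e^{-\omega_eK_e}=\omega_eK_e(1+O(1/n))$. Each interior node contributes a factor $\mathbb Ew^2$, and summing over the interior classes gives $p_\ell$. Hence

$$
\mathbb E_\theta S^\circ(\phi)=\tau\sum_{\ell\le L}\kappa_\ell\,p_\ell[\phi_\ell]+O(1).\tag{B.1}
$$

The same computation shows that (B.1) may be differentiated in $\theta$ at fixed $\phi$, again with error $O(1)$.

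Node-disjoint families of paths give independent summands. A joint cumulant of $r$ summands therefore vanishes unless the union of the paths is connected. Suppose this union has $v$ nodes and $e\ge v-1$ edges, and that $j\ge2$ of its nodes are ends of paths. The joint cumulant is $O(n^{-e})$, and there are $O(s^jn^{v-j})$ such configurations. Their total contribution is

$$
O\big(n^{v-e}(s/n)^j\big)=O(\tau).\tag{B.2}
$$

So for $r\ge2$, the $r$-th cumulant of $\tau^{-1/2}S^\circ(\phi)$ is $O(\tau^{1-r/2})$. This proves the moment bounds.

Now let $s=o(n)$. Two distinct intersecting paths either have $j\ge3$, or have the same ends, in which case $e\ge v$. In both cases (B.2) is $o(\tau)$. Only the diagonal terms remain in the variance. By (B.1), applied to the entrywise squares of the $\phi_\ell$, they give the stated limit. The higher cumulants tend to zero, which proves asymptotic normality. ∎

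### B.2 Proof of Proposition 4.3

Let $M=(M^{(\ell)})_{\ell\le L}$ and $\bar M(\theta)=(2\kappa_\ell p_\ell)_{\ell\le L}$. The estimator is a bounded function of $M/\tau$, and it is smooth near $\bar M(\theta_0)$.

When $M/\tau=\bar M(\theta)$, we have $\tilde\theta=\theta$ and $U_L(\theta)=0$. We also have $-\nabla U_L(\theta)=\hat J_L(\theta)=\tau\mathcal I_L(\theta)$. The first-order effect of $\tilde\theta$ therefore cancels in step 3 of the algorithm, and

$$
\hat\theta_L-\theta=\tau^{-1}\mathcal I_L(\theta)^{-1}U_L(\theta)+O\big(|M/\tau-\bar M(\theta)|^2\big).
$$

By boundedness, this holds for all $M$, uniformly for $\theta$ near $\theta_0$. Apply Proposition 4.1, taking for $\phi_\ell$ the linear combinations of the coordinates of $\nabla\log p_\ell$. ∎

### B.3 Proof of Theorem 4.4

By Proposition 3.4, we can choose $\bar\lambda>\lambda(\theta_0)$ with $\vartheta=\beta\bar\lambda^2<1$. We have

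$$
T^\ell(h,g)=\Big(H^\ell h,\ H^\ell g+\sum_{i<\ell}H^i\dot HH^{\ell-1-i}h\Big).
$$

After shrinking the ball around $\theta_0$, this gives $\|T^\ell\|\le C\bar\lambda^\ell$ on pairs of mean-zero vectors. All estimates below are uniform in the unit direction $z$ and in $|\theta-\theta_0|\le\delta_\varepsilon$.

**(1) The recursion.** Let $|B|\le t\le2\delta_\varepsilon n$. Use $\sqrt{\mathsf S\mathsf R}\le\sqrt\varepsilon\,\mathsf S+\mathsf R/\sqrt\varepsilon$ together with Lemmas 3.1 and 3.3 and (A.4). The error in Lemma 3.2 then has expectation $O_\Psi(\mathsf e(t))$, where

$$
\mathsf e(t)=\sqrt\varepsilon\,\bar m(t)+C_\varepsilon/n .
$$

For a test function with bounded $G$, put

$$
\Phi(V;\Psi)=\frac1n\sum_{u\in V}\mathbb E[w_u\Psi(y_u)],\qquad \overline\Psi=\sum_b\pi_b\Psi(\zeta(b),0),
$$

with beliefs computed in $(V,B)$.

A seed has $y_u=(\zeta_u,0)$. For $v\in V\setminus B$, we apply Lemma 3.2 to the system $(V\setminus v,B)$, whose beliefs are independent of $w_v$. Since $\mathbb Ew_v=1$ and $d\,\mathbb Ew_v^2=\beta$, we get

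$$
\mathbb E\mathcal F(y_v)=d\,\Phi(V\setminus v;\mathcal F\circ T)+O(\mathsf e(t)),\tag{B.3}
$$

$$
\Phi(V;\Psi)=\frac{|V\cap B|}n\,\overline\Psi+\frac\beta n\sum_{v\in V\setminus B}\Phi(V\setminus v;\Psi\circ T)+O_\Psi(\mathsf e(t)).\tag{B.4}
$$

**(2) The order of magnitude.** Iterating (B.4) $L$ times from $\Psi=|y|^2$ gives

$$
\Phi(V;|y|^2)\le Ct/n+C\vartheta^Lm(t)+C_L\mathsf e(t).
$$

Nodes outside $V\cup B$ have $y_u=0$, and seeds contribute $O(t/n)$ to $m(t)$. Also $\mathcal F\circ T\le C|y|^2$. By (B.3), the same upper bound therefore holds for $m(t)$, with larger constants.

Choose $L$ so that $C\vartheta^L\le1/2$. This choice does not depend on $\varepsilon$, and it gives

$$
m(t)\le Ct/n+C\sqrt\varepsilon\,\bar m(t)+C_\varepsilon/n\qquad(t\le2\delta_\varepsilon n).\tag{B.5}
$$

Now let $t\le\delta_\varepsilon n$, and consider the supremum that defines $\bar m(t)$. For $i\le\delta_\varepsilon n$, apply (B.5) at $t+i$, and use $e^{-i/q}\bar m(t+i)\le\bar m(t)$ and $ie^{-i/q}\le q$. For larger $i$, use $m\le Cn$. The result is

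$$
\bar m(t)\le Ct/n+C\sqrt\varepsilon\,\bar m(t)+C_\varepsilon/n .
$$

For small $\varepsilon$, the middle term can be absorbed. Hence

$$
\bar m(t)\le\frac{Ct+C_\varepsilon}n,\qquad \mathsf e(t)\le\frac{C\sqrt\varepsilon\,t+C_\varepsilon}n\qquad(t\le\delta_\varepsilon n).\tag{B.6}
$$

**(3) The unlabeled graph.** Reveal the graph one node at a time, with $B=\emptyset$. By Lemmas 3.2 and 3.3 and (B.6), each node adds information at most $C\,\mathbb E\mathsf R\le C_\varepsilon/n$. The weights carry no information about $\theta$. So $z^{\mathsf T}J_{n,0}z\le C_\varepsilon$.

**(4) The seeds.** By the chain rule,

$$
z^{\mathsf T}(J_{n,t+1}-J_{n,t})z=\mathbb E\mathcal F(y_{t+1}),
$$

computed in the system $([n],[t])$.

For $\ell\ge1$, put $\Psi_\ell=\mathcal F\circ T^\ell$. Then $0\le\Psi_\ell\le C\bar\lambda^{2\ell}|y|^2$. Since $1+(H^\ell\zeta(b))(a)=p_\ell(a,b)/(\pi_a\pi_b)$, we have

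$$
\overline{\Psi_\ell}=\sum_{a,b}\frac{\dot p_\ell(a,b)^2}{p_\ell(a,b)}=z^{\mathsf T}I_\ell z .
$$

Let $L$ now be arbitrary, and let $t\le\delta n$ with $\delta\le\delta_\varepsilon$. Apply (B.3) once and (B.4) $L$ times. Only unlabeled nodes are removed, so $|V\cap B|=t$ throughout, and $|V\setminus B|/n=1-O(\delta+L/n)$. The terms left after the last step total $O(\vartheta^Lm(t))$. By (B.6),

$$
z^{\mathsf T}(J_{n,t+1}-J_{n,t})z=\frac{2t}n\Big(z^{\mathsf T}\mathcal I_Lz+O(\vartheta^L)+O_L(\sqrt\varepsilon+\delta)\Big)+O_{L,\varepsilon}(1/n).
$$

Sum over $t<s$, add the bound from step (3), and use $\|\mathcal I-\mathcal I_L\|\le C\vartheta^L$. Choosing first $L$, then $\varepsilon$, and then $\delta$ proves the theorem. ∎

### B.4 Proof of Theorem 4.5

**(i)** Along a subsequence with $s=O(\sqrt n)$, Theorem 4.4 bounds the information uniformly on a ball around $\theta_0$. Integrating the score along a segment gives

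$$
\|\mathbb P_\theta-\mathbb P_{\theta_0}\|_{\rm TV}\le C|\theta-\theta_0|.
$$

For a fixed $\theta\neq\theta_0$ close enough to $\theta_0$, this is at most $1/2$. No estimator can then be consistent at both points.

**(ii)** Let $\mathcal S(\theta)$ be the score of the full data, and let $U_L^\circ$ be $U_L$ restricted to simple paths. Differentiating (B.1) gives

$$
\mathbb E_\theta[\mathcal S(\theta)U^\circ_L(\theta)^{\mathsf T}]=\tau\mathcal I_L(\theta)+O(1).
$$

Theorem 4.4 gives the second moment of $\mathcal S$, and Proposition 4.1 gives that of $U_L$. Expanding the square, we find that for every $\theta_n\to\theta_0$,

$$
\tau^{-1}\,\mathbb E_{\theta_n}|\mathcal S(\theta_n)-U_L(\theta_n)|^2\to\operatorname{tr}(\mathcal I-\mathcal I_L).\tag{B.7}
$$

Let $\theta_t=\theta_0+tz/\sqrt\tau$ for $t\in[0,1]$. Taylor's formula and Proposition 4.1 give

$$
\tau^{-1/2}U_L(\theta_t)=\tau^{-1/2}U_L(\theta_0)-t\,\mathcal I_Lz+o(1)\tag{B.8}
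$$

in $L^2(\mathbb P_{\theta_t})$, uniformly in $t$.

For each fixed $L$, the estimates on the path counts and on $\hat\theta_L$ are uniform over compact sets of parameters and of $z$. By a diagonal argument, they persist for every sufficiently slow sequence $L_n\to\infty$, and one sequence serves all $\theta_0$. Since $\mathcal I_L\to\mathcal I$, the statistic $\Delta_n$ converges in law to $N(0,\mathcal I)$.

Let $f_t$ be the density of the data under $\theta_t$. Put $X=z^{\mathsf T}\Delta_n$ and $\sigma^2=z^{\mathsf T}\mathcal Iz$. Equations (B.7) and (B.8) imply

$$
\sup_{t\in[0,1]}\int\big|\partial_tf_t-(X-t\sigma^2)f_t\big|\to0 .
$$

Integrate the derivative of $f_te^{-tX+t^2\sigma^2/2}$ over $t$. For every fixed $R$, this gives

$$
\int_{\{|X|\le R\}}\big|f_1e^{-X+\sigma^2/2}-f_0\big|\to0 .
$$

Since $X$ is tight under $\theta_0$, we conclude that $\log(f_1/f_0)=X-\sigma^2/2+o_P(1)$.

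**(iii)** We use the Hájek–Le Cam theorem [22, Theorem 3.11.5]. Suppose that an expansion as in (ii) holds for all $z$, with $\mathcal I$ nonsingular and $\Delta_n$ converging in law to $N(0,\mathcal I)$. Then, for every nonnegative symmetric convex loss, the local asymptotic minimax risk of any estimator is at least the expected loss of $N(0,\mathcal I^{-1})$.

For the quadratic loss defined by $Q$, this is $\operatorname{tr}(Q\mathcal I^{-1})$. Proposition 4.3 and the choice of $L_n$ give equality for $\hat\theta_{L_n}$. ∎

### B.5 Proof of Proposition 4.6

Freeze the statistic $\Lambda$ at $\theta_0$, and differentiate its mean in the direction $\dot K=K-\mathbf 1\mathbf 1^{\mathsf T}$. As in (A.1), the derivative is

$$
\sum_e\mathbb E\big[\omega_e(\langle K_e\rangle-1)\log\langle K_e\rangle\big]\ge cn\gamma_n(d).
$$

By (A.2), $\operatorname{Var}\Lambda\le Cn$. The Cramér–Rao inequality gives $\|J_{n,0}\|\ge cn\gamma_n(d)^2$. For $d>d_*$, we have $\limsup_n\gamma_n(d)>0$. ∎

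### B.6 Details for Example 4.7

We use the second moment computation of [19]. With independent uniform signs $\epsilon_u$,

$$
\mathbb E_{\mathbb Q}[e^{2\Lambda}\mid w]=\mathbb E_\epsilon\exp\Big(\rho^2\sum_{u<v}\omega_{uv}\epsilon_u\epsilon_v\Big)
\le\mathbb E_\epsilon\exp\Big(\frac{d\rho^2}{2n}\Big(\sum_uw_u\epsilon_u\Big)^2\Big)
\le\big(1-d\rho^2\operatorname{avg}_uw_u^2\big)^{-1/2},
$$

whenever the last bracket is positive. For $r<1$, that bracket tends to $1-r>0$ in probability.

The conditional mean $\mathbb E[\Lambda\mid w]$ is at most the logarithm of the left side, and it is always at most $Cn$. Hence $\mathbb E\Lambda=o(n)$ for $r<1$. By (A.1) and monotonicity, $\gamma_n\to0$ at every smaller degree. Together with Proposition 3.4, this shows that $d<d_*$ exactly when $r<1$.

Finally, $p_\ell(a,b)=(1+\rho^\ell ab)/4$, so the information of one path about $\rho$ is $\ell^2\rho^{2\ell-2}/(1-\rho^{2\ell})$. The comparison with edges follows from $\sum_{\ell\ge1}\ell^2r^{\ell-1}=(1+r)/(1-r)^3$. ∎
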